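# Pfaffian messages in loop-corrected belief propagation for square-lattice Ising models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation and its loop-corrected version can be run on square regions of $n\times n$ spins. A message then has $2^n-1$ free entries, which confines exact calculations to small regions. We ask how many of these entries are independent at a fixed point. For the square-lattice Ising model with arbitrary finite couplings, at any positive temperature, and with external fields only at the corners of the regions, the answer is $n(n+1)/2$. For every memory capacity and every initial condition, the higher correlations of each message approach the Pfaffians of its one- and two-spin correlations, whether or not the iteration converges. All fixed points, periodic orbits and linear instabilities are therefore captured by a reduced iteration that costs $O(n^3)$ operations per update. In zero field the spin-flip symmetric fixed point is unique. In contrast, unrestricted fields can make all $2^n-1$ entries independent. For even $n$ and nonzero couplings, updating unrestricted messages is as hard as multiplying matrices of order $2^{n/2}$.

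## 1 Introduction

Belief propagation (BP) is exact on trees, but short loops make it inaccurate on lattices. One remedy is to group the spins into $n\times n$ regions and pass messages between the regions [1]. Zhou and Zheng [2] combined this with loop-corrected BP (LC-BP), in which each message remembers up to $C$ deleted regions. Their results for the square-lattice ferromagnet improve as $n$ grows, and they proposed spin glasses as the next application.

The obstacle to larger regions is the size of a message. It is a probability distribution for $n$ spins, stored in [2] as a list of $2^n$ correlation coefficients. Later work compresses such messages approximately, as matrix product states [3]. Here we ask whether the fixed-point equations themselves force exact relations among the coefficients.

There is a natural candidate. The boundary correlations of a planar zero-field Ising model are Pfaffians of its two-spin correlations [4], and this form survives planar gluing [5]. An iteration that starts from Pfaffian messages thus stays Pfaffian. But this does not exclude other fixed points, nor instabilities that lead away from the Pfaffian form. At low temperature the iteration does not forget its initial condition, and for spin glasses it need not converge at all.

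We show that the non-Pfaffian part of the initial condition is nevertheless always forgotten. The result holds for couplings of either sign at any positive temperature, provided that external fields act only at the corners of the regions. Under this assumption, keeping $n(n+1)/2$ numbers per message loses no fixed point and no instability. For $n=20$ this replaces 1,048,575 numbers by 210, and an update takes polynomial time. In zero field we also prove that the paramagnetic solution is unique. The appendices give the algorithm and show what fails for unrestricted fields and messages.

Several ingredients come from earlier work. The unrolling of BP into a computation tree is standard [6]. The two-replica moves below are of the kind used in cluster algorithms [7], and our uniqueness argument follows the disagreement-path idea of van den Berg [8]. Switching proofs of the Pfaffian rule were given by Aizenman, Duminil-Copin, Tassion and Warzel [9], who also showed that the rule emerges at criticality in non-planar finite-range ferromagnets. Van Engelenburg, Heeney and Lis [10] recently studied Pfaffian relations by cluster swapping. Pfaffians have also been used to resum loop corrections around a given BP fixed point [11]. For plaquette generalized BP, convergence within the paramagnetic sector was observed numerically in [12]. What we add is a proof that the message-passing dynamics imposes the Pfaffian form on arbitrary messages, with no assumption of criticality or ferromagnetism.

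## 2 The lattice spin system and its region messages

Consider the periodic square lattice with spins $\sigma_i=\pm1$ and energy

$$E=-\sum_i h_i\sigma_i-\sum_{\langle i,j\rangle}J_{ij}\sigma_i\sigma_j .$$

The inverse temperature $\beta$ is finite, and $K$ is an upper bound for all $|\beta J_{ij}|$ and $|\beta h_i|$. The lattice is divided into square regions of side $n\ge2$. Except where stated otherwise we assume:

**(H)** $h_i=0$ unless $i$ is one of the four corner vertices of its region.

A message $q_a$ is a probability distribution for the $n$ spins on one side of a region $\gamma$. The index $a$ specifies the region, the output side and the set of deleted regions. A memory rule assigns to $a$ a set $I(a)$ of incoming messages, at most one through each of the other three sides. The update is

$$q_a\propto\sum e^{-\beta E_\gamma}\prod_{b\in I(a)}w_b,\qquad 
w_b(\underline\sigma)=\sum_{\underline s}q_b(\underline s)\,e^{\beta\sum_{j}J_j\sigma_js_j}. \tag{1}$$

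Here $E_\gamma$ is the internal energy of $\gamma$, and the first sum runs over the spins of $\gamma$ off the output side. The $J_j$ are the couplings across the side through which $b$ enters.

We use nothing about the memory rule beyond the form (1), with a finite set of indices. This covers region-graph BP ($C=1$), LC-BP at every capacity, and their translation-invariant versions for the infinite ferromagnet. A *sweep* is any sequence of updates that includes every message. The parallel sweep is denoted by $F$.

Number the spins of a message $1,\dots,n$ along the side, and add a constant spin $\sigma_0=1$. Each correlation can then be written as $\langle\sigma_U\rangle$, where $\sigma_U=\prod_{u\in U}\sigma_u$ and $U\subseteq\{0,\dots,n\}$ has even size. Let $A$ be the antisymmetric matrix with $A_{ij}=\langle\sigma_i\sigma_j\rangle$ for $0\le i<j\le n$. Its row $0$ lists the magnetizations. We call the message *Pfaffian* if

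$$\langle\sigma_U\rangle=\operatorname{Pf}A_U\quad\text{for every even }U, \tag{2}$$

where $A_U$ is the principal submatrix on $U$. For $n=3$ this is the single relation

$$\langle\sigma_1\sigma_2\sigma_3\rangle=\langle\sigma_1\rangle\langle\sigma_2\sigma_3\rangle-\langle\sigma_2\rangle\langle\sigma_1\sigma_3\rangle+\langle\sigma_3\rangle\langle\sigma_1\sigma_2\rangle .$$

The sign of a pairing in a Pfaffian is the parity of its number of crossings. Hence (2) is unaffected by reversing the numbering along the side.

For $U=\{u_1<\dots<u_k\}$ with $k\ge4$ even, define the defect

$$\Delta_U=\langle\sigma_U\rangle-\sum_{i=2}^k(-1)^i\langle\sigma_{u_1}\sigma_{u_i}\rangle\,\langle\sigma_{U\setminus\{u_1,u_i\}}\rangle . \tag{3}$$

By the row expansion of a Pfaffian, (2) holds exactly when all defects vanish. The strictly positive Pfaffian messages form a manifold of dimension $n(n+1)/2$, with coordinates $A_{ij}$. Each $\Delta_U$ is $\langle\sigma_U\rangle$ plus a polynomial in lower correlations, so the tangent space of this manifold is the common kernel of the differentials $d\Delta_U$.

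## 3 Two replicas on the computation tree

Let $\mathcal M_a^0$ be the set of all distributions on $n$ spins. Let $\mathcal M_a^\ell$ be the set of outputs of (1) with inputs $q_b\in\mathcal M_b^{\ell-1}$. These sets are compact and decrease with $\ell$. By induction, $q_a\in\mathcal M_a^\ell$ at all times after $\ell$ sweeps.

An element of $\mathcal M_a^\ell$, with $\ell\geq1$, has a geometric description. Draw the region of $a$ as a square of $n\times n$ unit cells, one for each spin, and give it depth $0$. For each incoming message, glue a fresh copy of the sending region to the corresponding side. Continue down to depth $\ell-1$.

The squares are glued in a tree pattern, so their union $D$ is a topological disc. *Every corner of every square lies on the boundary of $D$.* Indeed, gluing a new square along a boundary side leaves both ends of that side on the boundary.

The boundary of $D$ consists of three kinds of sides:

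- the *root side*, which is the output side of $a$;
- *leaf sides*, through which messages enter the squares of depth $\ell-1$;
- *free sides*, through which no message enters.

Give the spins in $D$ their Ising weight, multiplied by one factor $w_b$ for each leaf side. The message inside each such factor is arbitrary. Summing out the squares from the leaves inward reproduces (1), so $q_a$ is the marginal on the root side.

Take two independent replicas $\sigma,\sigma'$ on $D$, possibly with different leaf messages, and put $\tau_v=\sigma_v\sigma'_v$. Draw every unit segment that separates two cells with opposite $\tau$. Where four segments meet at an interior point, round them off so that they turn around the two cells with $\tau=-1$. Also cut a small neighborhood of each square corner out of $D$. The segments now form disjoint simple curves, which we call *interfaces*. Each is closed or has both ends on the boundary.

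The *gap* $j$ is the point between root cells $j$ and $j+1$. If $\tau_j\ne\tau_{j+1}$, with $1\le j<n$, a *root interface* starts there. Let $\mathcal G$ be the event that no root interface ends on a leaf side. An end at a cut-out corner does not count as an end on a side.

The computation tree branches exponentially, but an interface is a single curve and cannot branch. This is the reason for the following estimate.

**Lemma 1.** *For all leaf messages,*

$$\mathbb P(\mathcal G^c)\le\epsilon_\ell:=n\,(1-\delta^{\,n+4})^{\lfloor(\ell-1)/2\rfloor},\qquad \delta=\frac1{1+e^{10K}} .$$

*Proof.* Flipping one spin changes a bond factor, a field factor or a factor $w_b$ by a ratio between $e^{-2K}$ and $e^{2K}$. A spin enters at most five such factors. Hence, given all other spins of both replicas, $\tau_v$ takes each value with probability at least $\delta$. It follows that any prescribed values of $\tau$ on $r$ cells have probability at least $\delta^r$, given $\tau$ elsewhere.

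A side has *level* $k$ if it joins squares of depths $k-1$ and $k$. Leaf sides have level $\ell$. Fix a gap $j$, and let $B_k$ be the event that an interface starts there and reaches a non-corner point of a side of level $k$. These events decrease with $k$. The event $B_k$ and the point of first arrival depend only on $\tau$ in the squares of depth less than $k$.

Suppose that $k+2\le\ell$. Condition on those values of $\tau$, and suppose that $B_k$ holds. Choose coordinates in which the square about to be entered is $[0,n]^2$ and the interface arrives from below at the point $(x,0)$. After a reflection, $1\le x\le n/2$. Write $[i,y]$ for the cell with upper right corner $(i,y)$, and let $s$ be the value of $\tau$ on the left bank of the arriving interface. Prescribe

- $\tau=s$ on $[1,1],\dots,[x,1]$;
- $\tau=-s$ on $[x+1,1]$ and on $[1,2],\dots,[x+1,2]$;
- $\tau=-s$ on $[0,1]$ and $[0,2]$, if a square is glued on the left.

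These are at most $2x+4\le n+4$ cells, all of depth $k$ or $k+1$. With these values the interface goes up to $(x,1)$ and then left to $(0,1)$. There it either ends on a free side, or turns down and ends at the corner $(0,0)$. In both cases $B_{k+2}$ fails.

Thus $\mathbb P(B_{k+2})\le(1-\delta^{n+4})\,\mathbb P(B_k)$. Iterating from $k=1$ and summing over the gaps proves the lemma. ∎

A root interface divides $D$ into two parts. Let $X$ be the set of cells in one of them. Every edge $\langle u,v\rangle$ leaving $X$ crosses the interface, so its total contribution to the two replicas is

$$J_{uv}(\sigma_u\sigma_v+\sigma'_u\sigma'_v)=J_{uv}\,\sigma_u\sigma_v(1+\tau_u\tau_v)=0 .$$

On $\mathcal G$, each leaf side has all its cells in $X$ or none. For fixed $\tau\in\mathcal G$, the following two moves therefore preserve both $\tau$ and the joint weight.

- **Exchange** $\sigma_v$ and $\sigma'_v$ for all $v\in X$. This is allowed if the replicas have the same leaf messages. It is also allowed with $X=D$ or $X=\emptyset$.
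- **Reverse** both $\sigma_v$ and $\sigma'_v$ for all $v\in X$. This is allowed if $X$ carries no field and all leaf factors in $X$ are invariant under a global spin flip.

## 4 The Pfaffian form of the fixed points

In this section the two replicas have the same leaf messages. Put $\tau_0=\tau_{n+1}=1$. The definition (3) becomes

$$\Delta_U=\mathbb E\big[\sigma_U\,\tau_{u_1}N_U\big],\qquad N_U=\sum_{i=1}^k(-1)^{i-1}\tau_{u_i}. \tag{4}$$

To check this, note that $\mathbb E[\sigma_U\tau_{u_1}\tau_{u_i}]=\langle\sigma_U\sigma_{u_1}\sigma_{u_i}\rangle\langle\sigma_{u_1}\sigma_{u_i}\rangle$.

**Lemma 2.** *Assume* (H). *For each $\tau\in\mathcal G$, either $\mathbb E[\sigma_U\mid\tau]=0$ or $N_U=0$.*

*Proof.* Suppose that $\mathbb E[\sigma_U\mid\tau]\neq0$. Each allowed move multiplies $\sigma_U$ by a sign that depends only on $\tau$, and this sign must then be $+1$.

Let $p_j\in\{0,1\}$ be the parity of $|U\cap[0,j]|$. Grouping the terms of $N_U$ in consecutive pairs gives

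$$N_U=\sum_{j=0}^np_j\,(\tau_j-\tau_{j+1}). \tag{5}$$

Call $j\in\{0,\dots,n\}$ a *jump* if $\tau_j\ne\tau_{j+1}$. The number of jumps is even. We shall group them into pairs $j<j'$ such that the two jumps have opposite directions and $|U\cap(j,j']|$ is even. Then $p_j=p_{j'}$, and the terms of (5) cancel in pairs.

First pair the two ends $j<j'$ of each interface that returns to the root side. The jumps strictly between them are trapped by this interface and are paired among themselves. So $j$ and $j'$ have opposite directions.

The enclosed part of $D$ meets the boundary only between the gaps $j$ and $j'$. It therefore contains no corner cell and no cell of a leaf side. By (H), it may be reversed. The reversal multiplies $\sigma_U$ by $(-1)^{|U\cap(j,j']|}$, so this cardinality is even.

Now list the remaining jumps as $j_1<j_2<\cdots$, including $0$ and $n$ if they are jumps. No returning interface encloses one of them, so their directions alternate. Pair $j_1$ with $j_2$, $j_3$ with $j_4$, and so on.

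For a remaining jump $j$ with $1\le j<n$, its interface cuts off a part $X_j$ whose root cells are $j+1,\dots,n$. Put $X_0=D$ and $X_n=\emptyset$. For one of the new pairs $j<j'$, exchange the replicas on $X_j$ and then on $X_{j'}$. This multiplies $\sigma_U$ by

$$\prod_{u\in U\cap(j,j']}\tau_u=\prod_{u\in U\cap(j,j']}(-1)^{1+d(u)},$$

where $d(u)$ is the number of returning interfaces that enclose $u$. The equality follows by counting the jumps between $0$ and $u$.

Each returning interface encloses an interval that is contained in $(j,j']$ or disjoint from it. We have shown that this interval contains an even number of elements of $U$. So the sum of the $d(u)$ is even, and the multiplier equals $(-1)^{|U\cap(j,j']|}$. This cardinality is therefore even as well. ∎

**Theorem 1.** *Assume* (H). *For any memory rule and any initial messages, after $\ell\ge1$ sweeps every message satisfies*

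$$|\Delta_U|\le|U|\,\epsilon_\ell\qquad\text{for all even }U\text{ with }|U|\ge4. \tag{6}$$

*In particular, every fixed point, every periodic orbit and every limit point of the iteration consists of Pfaffian messages.*

*Proof.* By Lemma 2, the event $\mathcal G$ contributes nothing to (4). On its complement we use $|N_U|\le|U|$ and Lemma 1. This proves (6) on $\mathcal M_a^\ell$. Fixed points, periodic points and limit points belong to $\mathcal M_a^\ell$ for every $\ell$. ∎

The same conclusion holds for survey propagation on the region graph [1], and for the loop-corrected version suggested in [2]. A survey is a probability law for a message. At a fixed point it equals the law of the output of (1), when the inputs are drawn from their own surveys with a positive reweighting. By induction it is supported on $\mathcal M_a^\ell$ for every $\ell$. Under (H), all fixed-point surveys are thus supported on Pfaffian messages, for every finite value of the Parisi parameter.

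Theorem 1 allows us to discard all coefficients except the matrix $A$. The resulting *reduced iteration* is inexpensive.

**Theorem 2.** *Assume* (H). *The update* (1) *maps Pfaffian messages to Pfaffian messages. After a preprocessing step of $O(n^4)$ arithmetic operations per region, the output matrix can be computed from the input matrices in $O(n^3)$ operations, with $O(n^2)$ storage.*

The proof is in Appendix A. Appendix B shows that the number $n(n+1)/2$ is attained and that (H) cannot simply be dropped.

## 5 Linear stability and the paramagnetic solution

The reduced iteration has the same fixed points as the full one. We now show that it also decides their stability. The following lemma converts an estimate such as (6) into a spectral statement. Its proof is the usual construction of center-unstable orbits.

**Lemma 3.** *Let $f$ be a smooth map near a fixed point $0\in\mathbb R^d$, and let $\Delta$ be a smooth vector-valued function. Suppose that $|\Delta(x_\ell)|\le c\lambda^\ell$, with $\lambda<1$, for every orbit $x_0,\dots,x_\ell$ in some neighborhood of $0$. Then $d\Delta(0)$ vanishes on the generalized eigenspaces of $df(0)$ with eigenvalues of modulus at least $1$.*

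*Proof.* Write $f(x)=\Lambda x+R(x)$, with $\Lambda=df(0)$. Let $\Pi_+$ and $\Pi_-$ be the spectral projections for moduli $\ge1$ and $<1$. Choose $\mu<1$ larger than all the latter moduli, with $\mu^2>\lambda$.

Take $v$ in the range of $\Pi_+$ and put $\eta=\mu^{2\ell}$. For $0\le t\le\ell$ consider the equations

$$x_t=\eta\Lambda^{t-\ell}v+\sum_{0\le s<t}\Lambda^{t-1-s}\Pi_-R(x_s)-\sum_{t\le s<\ell}\Lambda^{t-1-s}\Pi_+R(x_s),$$

where negative powers are taken on the range of $\Pi_+$. Any solution is an orbit of $f$.

Use the norm $\max_t\mu^{\ell-t}|x_t|$. The first term has norm at most $c_1\eta$, with $c_1$ independent of $\ell$. On the ball of radius $2c_1\eta$, all $x_t$ are $O(\mu^\ell)$, so $R$ has Lipschitz constant $O(\mu^\ell)$. The series $\sum_k\mu^{-k}\|\Lambda^k\Pi_-\|$ and $\sum_k\mu^k\|\Lambda^{-k}\Pi_+\|$ converge. For large $\ell$ the right side is therefore a contraction of this ball.

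Its fixed point satisfies $x_\ell=\eta v+O(\eta\mu^\ell)$. On the other hand, $\Delta(0)=0$ and $\Delta(x_\ell)=O(\lambda^\ell)=o(\eta)$. Dividing by $\eta$ gives $d\Delta(0)v=0$. ∎

**Theorem 3.** *Assume* (H). *At every fixed point, the Jacobians of the full and the reduced parallel iterations have the same eigenvalues of modulus at least $1$, with the same multiplicities.*

*Proof.* Fixed-point messages are strictly positive, by (1). Apply Lemma 3 to $F$ and the vector of all defects, using (6). The generalized eigenspaces in question are then tangent to the Pfaffian manifold. By Theorem 2 this manifold is invariant, and the restriction of $F$ to it is the reduced iteration. ∎

In zero field, call a message *symmetric* if it is invariant under a global spin flip. The update preserves this property.

**Theorem 4.** *Suppose that all fields vanish. For arbitrary couplings, any finite $\beta$ and any memory rule, there is exactly one symmetric fixed point. From any symmetric initial condition, each message lies within total variation distance $\epsilon_\ell$ of its fixed-point value after $\ell$ sweeps. The eigenvalues of $dF$ of modulus at least $1$ at this fixed point are exactly those of the linearized reduced update of the $n$ magnetizations of each message.*

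*Proof.* Give the two replicas different symmetric leaf messages. On $\mathcal G$, reversal is now allowed on either side of any root interface. It interchanges the bond variables $\sigma_u\sigma_v$ and $\sigma'_u\sigma'_v$ on the edges crossing that interface, because these two variables are opposite there. It leaves all other bond variables unchanged.

Perform one reversal for each root interface. This interchanges the vectors $(\sigma_j\sigma_{j+1})_{1\le j<n}$ and $(\sigma'_j\sigma'_{j+1})_{1\le j<n}$, since they already agree at the gaps without an interface. The two vectors thus have the same law on $\mathcal G$. A symmetric message is determined by the law of this vector, so the two root messages are at distance at most $\epsilon_\ell$.

The images of the compact set of symmetric message families under $F^\ell$ are therefore nested, with diameters tending to zero. Their intersection is the unique symmetric fixed point $q^*$, and the convergence bound follows.

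Finally, $dF(q^*)$ commutes with the spin flip and splits into an even and an odd block. Apply Lemma 3 within the symmetric messages, with $\Delta(q)=q-q^*$. This shows that the even block has spectral radius less than $1$. By Theorem 3, only the odd directions tangent to the Pfaffian manifold remain. Their coordinates are the magnetizations $A_{0j}$. ∎

## 6 Conclusion

For square-lattice Ising models at positive temperature with fields only at region corners, the exponential size of a region message is unnecessary. Every fixed point of BP or LC-BP is described by $n(n+1)/2$ numbers per message. A reduced iteration with $O(n^3)$ operations per update retains all fixed points and all their instabilities. This includes the zero-field ferromagnet studied in [2] and the square-lattice spin glass proposed there. In both, a linear instability of the paramagnetic solution is decided by $n$ numbers per message.

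Our bound on the rate of approach to the Pfaffian form deteriorates exponentially with $n$. The reduced iteration does not depend on that rate, because it starts from Pfaffian messages. We do not claim, however, that it converges in polynomially many sweeps, or that it converges at all outside the symmetric sector. The proof also relies on planar regions that meet along sides. It does not cover the cubic lattice or the overlapping regions of generalized BP.

## Appendix A: Updating a Pfaffian message

We prove Theorem 2 with the standard Grassmann calculus of matchgates [5]. For a list of spins $\sigma_0=1,\sigma_1,\dots,\sigma_k$, introduce anticommuting variables $\theta_0,\dots,\theta_k$. Let $\theta_U$ be their product over $U$ in increasing order. Condition (2) says that

$$g:=\sum_{U\text{ even}}\langle\sigma_U\rangle\theta_U=\exp\Big(\sum_{i<j}A_{ij}\theta_i\theta_j\Big).$$

Three operations preserve this form. Each costs $O(k^2)$ arithmetic operations.

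**(a) Deleting or inserting a spin.** Summing out a spin deletes its row and column of $A$. Inserting an independent unbiased spin adds a zero row and column.

**(b) Concatenating independent lists.** Put $Q=\sum_{1\le i<j}A_{ij}\theta_i\theta_j$ and $\xi=\sum_jA_{0j}\theta_j$. Condition (2) is equivalent to

$$\sum_{S\subseteq\{1,\dots,k\}}\langle\sigma_S\rangle\theta_S=e^Q(1+\xi).$$

For two independent lists these expressions multiply, and

$$e^{Q}(1+\xi)\,e^{Q'}(1+\xi')=e^{Q+Q'+\xi\xi'}(1+\xi+\xi').$$

The joint list is thus Pfaffian. Its new entries are products of magnetizations.

**(c) Joining adjacent spins.** Multiply the distribution by $1+t\sigma_i\sigma_{i+1}$ and normalize. A bond corresponds to $t=\tanh\beta J$, while $t=1$ ties the two spins together.

Multiplication by $\sigma_i\sigma_{i+1}$ toggles $i$ and $i+1$ in $U$. It acts on $g$ as $(\theta_i-\partial_i)(\theta_{i+1}+\partial_{i+1})$, as one checks on $1,\theta_i,\theta_{i+1},\theta_i\theta_{i+1}$. Since $\partial_jg=(\sum_lA_{jl}\theta_l)g$, the result is $(A_{i,i+1}+\zeta\zeta')g$, where

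$$\zeta=\sum_lx_l\theta_l,\quad \zeta'=\sum_ly_l\theta_l,\quad x_l=\delta_{il}-A_{il},\quad y_l=\delta_{i+1,l}+A_{i+1,l}.$$

Because $(\zeta\zeta')^2=0$, the normalized generating function is again an exponential. Its matrix is

$$A+\frac{t}{1+tA_{i,i+1}}\,(xy^{\mathsf T}-yx^{\mathsf T}). \tag{7}$$

The denominator is positive if $|t|<1$. It is also positive for $t=1$ whenever the two spins can agree, as they can in every use below.

For the preprocessing, consider the region alone, without its fields. Use (a) and (c) to create $n$ nested pairs of tied spins, $b_n\dots b_1c_1\dots c_n$ with $b_j=c_j$. The $b_j$ record the bottom row, and the $c_j$ form the current row.

A horizontal edge is added by (c). A vertical edge is added by inserting a spin next to $c_j$, joining the two by (c), and deleting the old one. For $j=1$ and $j=n$, insert on the inner side and keep the old spin. After $O(n^2)$ steps on lists of length $O(n)$, we have the matrix of all boundary spins in cyclic order. This costs $O(n^4)$ operations. All odd correlations vanish, so the list may be rotated cyclically.

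For an update, take the top side as the output. Represent each corner field by an independent spin of magnetization $\tanh\beta h$. By (b), concatenate the inputs in the following order: top-left field, left message, bottom-left field, bottom message, bottom-right field, right message, top-right field. Each message is numbered counterclockwise around the region. A missing message is replaced by unbiased spins with zero couplings.

Append the region spins to which these inputs attach, in the reverse order, followed by the top side. Corner spins are duplicated as needed, using (a) and (c). The two spins at the junction of the lists are now adjacent and are to be coupled. Join them by (c), with $t=\tanh\beta J$ for a message spin and $t=1$ for a field spin, and delete both.

Repeating this $3n+4$ times leaves the matrix of the top side, which is the output of (1). The cost is $O(n^3)$. ∎

## Appendix B: Unrestricted fields and unrestricted messages

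We first determine how many independent entries can occur.

**Proposition 1.** *Consider region-graph BP on a sufficiently large lattice. As the couplings and corner fields vary, the fixed-point values of a message fill an open subset of the Pfaffian manifold. If all fields may vary, they fill an open subset of the full $(2^n-1)$-dimensional simplex.*

*Proof.* Set all couplings and fields to zero outside one open column of regions. The message from the top of the column is then the exact marginal of the last row of a strip.

On functions of $n$ spins, let $X_j$ flip spin $j$ and let $Z_j$ multiply by $\sigma_j$. Let $\mathfrak g$ be the Lie algebra generated by the $X_j$, the $Z_jZ_{j+1}$ and $Z_1$. For unrestricted fields, include all the $Z_j$. If two elements of $\mathfrak g$ anticommute, their product lies in $\mathfrak g$.

Suppose that $PZ_j\in\mathfrak g$, where $P$ is a product of $X$'s and $Z$'s on sites before $j$. Multiplying by $X_j$ and then by $Z_jZ_{j+1}$ gives $PX_jZ_{j+1}\in\mathfrak g$, up to sign. Starting from $Z_iZ_{i+1}$ or $Z_1$, and applying the results to the constant function $\mathbf 1$, we obtain every $\sigma_i\sigma_j$ with $0\le i<j\le n$.

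If $Z_j$ is also available, multiplying successively by $X_j$, $Z_j$ and $Z_jZ_{j+1}$ gives $PX_jZ_jZ_{j+1}\in\mathfrak g$. We can then include or omit each site at will, so $\mathfrak g\mathbf 1$ contains every nonconstant monomial.

By the orbit theorem [13], some product $e^{t_1H_1}\cdots e^{t_rH_r}$ of exponentials of the generators, viewed as a map into their group, has rank $\dim\mathfrak g$ at some point. By analyticity, the same holds at a point with all $t_i>0$. Applying this product to $\mathbf 1$ and normalizing gives a map of rank at least $n(n+1)/2$ in the first case, and $2^n-1$ in the second.

Up to a scalar, each factor is the transfer matrix of one region with a single vertical bond, horizontal bond or field turned on. All other vertical bonds have $\tanh\beta J=1$, and all other horizontal bonds and fields vanish. The strip marginal is a rational function of the variables $\tanh\beta J$ and $\tanh\beta h$, so the same rank is also attained at finite couplings. In the first case the image is Pfaffian by Theorem 1. Both claims follow. ∎

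We now turn to the cost of updating general messages. Let $M(d)$ be the least number of real arithmetic operations needed to multiply two $d\times d$ matrices. Then $M(d)=d^{\omega+o(1)}$, where $\omega\ge2$ is the matrix multiplication exponent [14].

**Proposition 2.** *Let $n$ be even. Suppose that all couplings in a region and on its three input sides are nonzero, and that $\beta>0$. The fields are arbitrary. Let $T$ be the least number of arithmetic operations needed to evaluate the unnormalized update* (1) *on three arbitrary inputs, with constants precomputed. Then*

$$M(2^{n/2})-O(n^22^n)\le T\le 2M(2^{n/2})+O(n^22^n),$$

*and hence $T=2^{(\omega/2+o(1))n}$.*

*Proof.* Cut the region along its diagonals into four triangles, as in Appendix A of [2]. This is a finite analogue of the corner transfer matrix construction [15]. Each of the four half-diagonals has $n/2$ vertices. Each edge belongs to one triangle, and we assign each field on a diagonal to one adjacent triangle.

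Summing over an input triangle turns its message into a $2^{n/2}\times2^{n/2}$ matrix, indexed by the spins on its two half-diagonals. The update is therefore

$$q_{\rm out}=\mathsf T\big[(\mathsf Lq_L)(\mathsf Bq_B)(\mathsf Rq_R)\big],$$

with ordinary matrix products inside the bracket. Here $\mathsf L,\mathsf B,\mathsf R,\mathsf T$ are the linear maps of the four triangles.

Each triangle consists of $n$ lines of spins running from its base to its half-diagonals. Sweeping it row by row writes its map as a product of $O(n^2)$ factors. Each factor is either a positive diagonal matrix or the $2\times2$ matrix $(e^{\beta Jss'})$ acting on one spin. The latter is invertible because $\beta J\ne0$. So all four maps and their inverses can be applied in $O(n^22^n)$ operations.

The upper bound follows. For the lower bound, to multiply two matrices $Y$ and $Y'$, use the inputs $\mathsf L^{-1}Y$, $\mathsf B^{-1}Y'$ and $\mathsf R^{-1}I$, and apply $\mathsf T^{-1}$ to the output. Finally, $T\ge2^n$ because the outputs are distinct trilinear forms. This gives the stated exponent also if $\omega=2$. ∎

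Zhou and Zheng estimate the cost of their summation as $O(n^22^n)$. This is correct for the four triangle sweeps, but the step that merges the triangles is a matrix product. As a bound for a complete update, the estimate would imply $\omega=2$, which is an open conjecture. Proposition 2 applies even in zero field, so the polynomial cost in Theorem 2 depends on restricting the messages. Theorems 1 and 3 show that, under (H), this restriction loses no fixed point and no instability.
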